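# Regularizers Stiffer than Weight Decay Can Make Langevin Training of Multi-Headed Attention and LoRA Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a log-amplified Frobenius regularizer, the Gibbs measures of multi-head attention and of LoRA on a shallow net are known to have Poincaré constants bounded independently of the data dimension $d$. We ask whether the training time of the associated SDE is also free of $d$ when its temperature may be scheduled adaptively. For radial regularizers $\phi$ with $\phi'(a)/a$ nonnegative and nondecreasing, we prove a dichotomy. With weight decay, a three-stage schedule reaches the global minimum, to any fixed accuracy and on any bounded data, in time $O(\log d)$, with a sharp leading constant. For every other regularizer in the class, there is a dataset with two distinct samples on which the best adaptive schedule takes time $e^{\Theta(d)}$. The lower bound follows from a general principle: under a super-quadratic regularizer of this class, on any bounded data and for exponentially long, no temperature schedule outperforms a slightly perturbed gradient flow with a weight-decay schedule.

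## 1. Introduction

An attention head uses its query and key matrices only through their product. Low-Rank Adaptation (LoRA) likewise trains two factors of a weight update. Both lead to non-convex losses, and a standard model for training such a loss $V$ by a noisy gradient method is
$$
dT(t)=-\nabla V(T(t))\,dt+\sqrt{s_t}\,dB(t). \tag{1.1}
$$
The temperature $s_t$ plays the role of the step-length [SSJ23].

Sun, Kumar, Frangi, Mukherjee and Sun [SKF+26] proved that, at a small constant temperature $s$, this SDE trains both models under a class of super-quadratic radial regularizers. For the profile $\phi(a)=a^2\log(1+a^2)$, with strength $\lambda$ and $H$ heads, they bound the Poincaré constant by $e^{C/s}(1+Hs/(\lambda\log 2))$, with $C$ free of the data dimension $d$.

**From Mixing to Training.** A Poincaré constant controls relaxation at one temperature. The equilibrium loss also contains thermal energy from every parameter, so the temperature needed for a given accuracy falls as the model grows. The usual remedy is to explore while hot and cool afterwards.

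> **Q1:** *If the temperature can be scheduled freely, does a dimension-free Poincaré constant give a nearly dimension-free training time?*

The logarithmic amplification is used in [SKF+26] to verify the Villani conditions, which constrain the loss at infinity. It might therefore be expected to have little effect on training.

> **Q2:** *Is it harmless to replace weight decay by a slightly stiffer regularizer?*

We answer both questions negatively.

### 1.1. Summary of Results

We consider profiles for which $\phi'(a)/a$ is nonnegative and nondecreasing. We call a profile *amplified* if this ratio is unbounded. The logarithmic and polynomial profiles of [SKF+26] are both amplified.

**Theorem 1.1 (Informal Statement: Noise Acts Only as Weight Decay).** *Take either model, any bounded data and any amplified profile. For time $e^{\Omega(d)}$, no adaptive schedule achieves an appreciably smaller loss than a slightly perturbed gradient flow, started near the origin, can achieve with additional time-dependent weight decay.*

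**Theorem 1.2 (Informal Statement of the Dichotomy).** *If $\phi(a)=a^2$, then any fixed accuracy is reached on any bounded data in time $\frac{H}{2\lambda}\log d+O(1)$, and this is sharp in general. If $\phi$ is not a multiple of $a^2$, then for every $\lambda>0$ there are data on which the optimal time to reach some fixed accuracy is $e^{\Theta(d)}$.*

The formal statements are Theorems 3.1–3.4.

The mechanism is as follows. Bounded data see only $o(d)$ parameter directions appreciably, while the noise heats all of them. At temperatures of order $1/d$, the noise in the relevant directions is too weak to cross a barrier. At higher temperatures, the other directions inflate the norm, and a stiffening regularizer responds by shrinking every coordinate faster. Whatever was found while hot is then erased during cooling. Under weight decay, the shrinkage rate does not depend on the norm.

### 1.2. Literature Review

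General guarantees for non-convex Langevin optimization can be exponential in the dimension [RRT17]. Dimension-free bounds on the data term are known under a quadratic RKHS penalty [MSMS22]. The time scale $\log d$ is familiar from cutoff for curved diffusions [CF24]. Our weight-decay theorem uses standard entropy methods and supplies the easier side of the dichotomy. A related contrast appears in private convex learning, where unconstrained generalized linear problems can avoid a dependence on the ambient dimension that constrained ones cannot [SSTT21].

#### 1.2.1. Review of Lower Bounds for Annealing

Classical annealing theory fixes the landscape and sends time to infinity [Haj88, HKS89]. State-dependent temperatures are designed by optimal control in [GXZ20].

Entropic barriers give exponential hitting times for chains with a fixed invariant measure and suitably chosen initializations [BGJ20, BMNW22]. Exponential lower bounds for noise-conditioned annealed Langevin sampling of mixtures appear in [CFF24]. We owe to these works the idea that many uninformative directions can hold a process away from its target. The closest result we know for arbitrary adaptive temperatures is [CMRW23], on the Metropolis process for independent sets.

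Our lower bound covers every bounded adaptive schedule from standard initializations. It holds although the Poincaré constant of the log-amplified loss is dimension-free at each temperature, and although the hard data lie on a line. Producing local minima from inputs at different scales is an idea of [AHW95].

#### 1.2.2. Organization

Section 2 gives the setup and Section 3 the results. Section 4 proves the reduction to gradient flow, and Section 5 constructs the hard data. Appendix A treats weight decay and the exponential upper bound. Appendix B proves two auxiliary lemmas.

## 2. Mathematical Setup

We write $|\cdot|$ for Euclidean and Frobenius norms. The weights are $T=(T_1,\dots,T_H)\in\mathbb R^D$, with blocks $T_j\in\mathbb R^m$ and $D=Hm$. The gradient in block $j$ is $\nabla_j$.

**Definition 2.1 (The Models of [SKF+26]).** For attention, $T_j=(W_Q^{(j)},W_K^{(j)})$ consists of two $d\times r$ matrices, so $m=2dr$. With a fixed $W_v\in\mathbb R^{d\times d}$, the training error is
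$$
\widehat R(T)=\frac1{2n}\sum_{i=1}^n\Big|Y_i-\sum_{j=1}^H\operatorname{RowSoftMax}\Big(\tfrac{\beta}{\sqrt d}X_iW_Q^{(j)}W_K^{(j)\top}X_i^\top\Big)X_iW_v\Big|^2 .
$$
For LoRA, $H=1$ and $T=(U_1,U_2)\in\mathbb R^{p\times r}\times\mathbb R^{d\times r}$, so $m=(p+d)r$. With fixed $\mathbf a,W_0,\alpha$,
$$
\widehat R(T)=\frac1{2n}\sum_{i=1}^n\Big(y_i-\mathbf a^\top\sigma\big((W_0+\tfrac\alpha rU_1U_2^\top)x_i\big)\Big)^2 .
$$

**Assumption 1 (Data and Activation Bounds).** The numbers $H,r,p$ and the number of tokens are fixed. Inputs have norm at most $B_x$, and labels have norm at most a fixed $B_y$.

1. For attention, $\beta B_x^2/\sqrt d$ and $B_x|W_v|$ are bounded independently of $d$.
2. For LoRA, $B_x,|\mathbf a|,|W_0|,|\alpha|$ are bounded independently of $d$. Also $\sigma\in C^2$, and $\sigma,\sigma',\sigma''$ and $u\sigma'(u)$ are bounded. This covers sigmoid, $\tanh$ and $\arctan$.

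Neither $n$ nor the rank of the data is restricted.

**Definition 2.2 (Regularized Loss and Decay Rate).** For $\lambda>0$ and $\phi\in C^2([0,\infty))$ with $\phi(0)=\phi'(0)=0$, let
$$
V(T)=\widehat R(T)+\frac\lambda{2H}\sum_{j}\phi(|T_j|),\qquad V^\star=\min V,\qquad g(a)=\frac{\lambda}{2H}\frac{\phi'(a)}a .
$$
The function $g$ extends continuously to $0$, and $\nabla_jV=\nabla_j\widehat R+g(|T_j|)T_j$.

**Assumption 2 (Monotone Profile).** The decay rate $g$ is nonnegative, nondecreasing and not identically zero.

Weight decay is the case of constant $g$. Amplified profiles are those with $g(\infty)=\infty$.

**Definition 2.3 (Schedules and Training Time).** A *schedule* is a progressively measurable process $s_t\in[0,1]$, on a filtered space in which $B$ is a Brownian motion. It may depend on $d$, the data, the past trajectory and extra randomness. The initial point $T(0)$ is a centered Gaussian with covariance at most $(v_0/d)I$, for a fixed $v_0$. This includes fan-in initialization of one or both factors. The *training time* is
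$$
\tau_\epsilon=\inf\{t:V(T(t))\le V^\star+\epsilon\}.
$$

**Definition 2.4 (Gradient Flow with Extra Weight Decay).** For $\epsilon\in(0,1]$, an *$\epsilon$-path* is an absolutely continuous curve $z$ with $|z(0)|\le\epsilon$ and
$$
\dot z_j=-\nabla_jV(z)-u_j(t)z_j+\mathcal E_j(t)\qquad\text{for a.e. }t,
$$
where the $u_j\ge0$ are bounded and measurable, and $|\mathcal E(t)|\le\epsilon$. The set of points visited by $\epsilon$-paths is $\mathcal R_\epsilon$. It contains $0$ and increases with $\epsilon$.

Constants may depend on the bounds in Assumption 1, on $g$ and $v_0$, and on the parameters of the statement concerned. They never depend on $d$, $n$, the particular data or the schedule. The same holds for the threshold in "for large $d$".

## 3. Main Results

Assumptions 1 and 2 hold throughout, and each result applies to both models.

**Theorem 3.1 (No Schedule Beats Gradient Flow with Extra Weight Decay).** *Suppose $|\nabla_j\widehat R(T)|\le G|T_j|$ for all $j$ and $T$, with a constant $G<g(\infty)$. For an amplified profile this holds on every dataset. For each $\epsilon\in(0,1]$ there is $c>0$ such that the following hold for large $d$ and every schedule.*

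1. *With probability at least $1-e^{-cd}$,*
$$\inf_{t\le e^{cd}}V(T(t))\ge\inf_{\mathcal R_\epsilon}V-\epsilon .$$
2. *If the profile is amplified, then for every $t\le e^{cd}$,*
$$\mathbb E\,\widehat R(T(t))\ge\inf_{\mathcal R_\epsilon}\widehat R-\epsilon .$$

We prove this in Section 4 and derive the next two lower bounds from it in Section 5.

**Theorem 3.2 (Exponential Training Time for Every Non-Quadratic Profile).** *If $g$ is not constant, there are a dataset with two distinct samples and constants $\epsilon_0,c>0$ such that, for large $d$, every schedule satisfies*
$$
\mathbb P(\tau_{\epsilon_0}\le e^{cd})\le e^{-cd}.
$$
*Conversely, for every $g$, every dataset and every $\epsilon>0$, some constant schedule has $\mathbb E\tau_\epsilon\le e^{Cd}$.*

The failure is also visible in the unregularized error.

**Theorem 3.3 (The Training Error Stays Large).** *For each $\epsilon>0$ there is a dataset with two distinct samples, chosen independently of $\phi$ and $\lambda$, with the following properties.*

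1. *For each $\phi$, we have $V^\star\le\epsilon$ for all sufficiently small $\lambda$, uniformly in $d$.*
2. *For each amplified $\phi$ and each $\lambda>0$ there is $c>0$ such that, for large $d$, every schedule has $\mathbb E\,\widehat R(T(t))\ge\frac12$ for all $t\le e^{cd}$.*

**Theorem 3.4 (Sharp Training Time under Weight Decay).** *Let $\phi(a)=a^2$.*

1. *For each $\epsilon>0$ there are constants $s,t_1,t_2,C$ with the following property. On every dataset, the schedule equal to $2s$ on $[0,t_1)$, to $s$ on $[t_1,t_2)$ and to $0$ afterwards gives $\mathbb E\,\widehat R(T(t_2))\le V^\star+\epsilon$ and*
$$
\mathbb E\,V(T(t))\le V^\star+\epsilon\qquad\text{for all }t\ge\frac H{2\lambda}\log d+C .
$$
2. *Take the data of Theorem 3.3, and $\lambda$ such that $V^\star\le\frac14$. For each $\delta>0$ there is $C$ such that, for large $d$, every schedule has*
$$
\mathbb P\Big(\tau_{1/4}\le\frac H{2\lambda}\log d-C\Big)\le\delta .
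$$

Theorem 3.4 and the converse in Theorem 3.2 are proved in Appendix A.

**Remark 3.5 (Relation to the Poincaré Bounds).** The Poincaré bounds of [SKF+26] hold on our hard datasets uniformly in $d$. There is no contradiction, since their convergence theorems do not assert that the required temperature is dimension-free. Theorem 3.2 shows that the resulting dependence on $d$ is exponential in the worst case, and that scheduling cannot remove it.

**Remark 3.6 (Size of the Constants).** The proof needs a radius at which $g$ exceeds $G$. For the logarithmic profile this radius is exponential in $HG/\lambda$, so our threshold on $d$ is at least that large. We make no claim about the experiments of [SKF+26], which use $d=64$ and $\lambda=10^{-5}$.

## 4. Proof of the Reduction to Gradient Flow

The first lemma expresses that bounded data have bounded effective dimension.

**Lemma 4.1 (Bounds on the Data Term).** *There are a constant $L\ge1$ and an $m\times m$ matrix $0\preceq S\preceq I$ with $\operatorname{tr}S\le L$ for which the following hold. Write $\|x\|_S^2=x^\top Sx$ and $\|T\|_S^2=\sum_j\|T_j\|_S^2$. For all $T,E\in\mathbb R^D$ and $x\in\mathbb R^m$,*
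$$0\le\widehat R\le L,\qquad|\langle T_j,\nabla_j\widehat R(T)\rangle|\le L,\tag{4.1}$$
$$|\langle x,\nabla_j\widehat R(T)\rangle|\le L\|T_j\|_S\|x\|_S,\tag{4.2}$$
$$\begin{aligned}|\widehat R(T+E)-\widehat R(T)|&\le L(1+|T|)\|E\|_S,\\ |\nabla\widehat R(T+E)-\nabla\widehat R(T)|&\le L(1+|T|)^2\|E\|_S.\end{aligned}\tag{4.3}$$

By (4.1), the SDE does not explode. By (4.2), we may take $G=L$ when the profile is amplified. Along an $\epsilon$-path,
$$\tfrac12\tfrac{d}{dt}|z_j|^2\le L-g(|z_j|)|z_j|^2+|z_j|,$$
so all the sets $\mathcal R_\epsilon$ lie in one ball of constant radius.

**Lemma 4.2 (Barrier Estimate).** *Let $h$ be a continuous semimartingale with $h_0\le0$, let $\varsigma$ be a stopping time, and let $\theta\ge4$. Suppose that, while $t<\varsigma$ and $0<h_t<1$, the process has drift $\mu_t\,dt$ and quadratic variation $\nu_t\,dt$ with*
$$\mu_t+\tfrac\theta2\nu_t\le0,\qquad\nu_t\le C_0 .$$
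*Then $\mathbb P(\sup_{t\le t^*\wedge\varsigma}h_t\ge1)\le C_0t^*\theta^3e^{-\theta}$.*

Both lemmas are proved in Appendix B. If $h$ is a function of $T$, the first inequality holds for every schedule as soon as
$$
\langle\nabla h,\nabla V\rangle\ge0\quad\text{and}\quad\Delta h+\theta|\nabla h|^2\le0\qquad\text{on the strip }\{0<h<1\}.\tag{4.4}
$$
Functions with logarithmic singularities are understood to be truncated below at $-1$.

*Proof of Theorem 3.1.* Write $g_j=g(|T_j|)$. We say that a statement holds *throughout* if, for some $c>0$ and large $d$, it holds for all $t\le e^{cd}$ with probability at least $1-e^{-cd}$. Since $m\asymp d$, Lemma 4.2 gives such statements whenever $\theta\asymp m$.

Let $P$ project onto the eigenspaces of $S$ with eigenvalue above $m^{-1/2}$, and let it act blockwise on $\mathbb R^D$. With $\eta=m^{-1/4}$,
$$
k:=\operatorname{rank}P\le L\sqrt m,\qquad\|(I-P)x\|_S\le\eta|x| .
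$$
Choose a constant $b\ge2+\sqrt{v_0D/d}$ such that $g_0:=g(b/2)$ satisfies $g_0b^2\ge8L$. Put $\underline a(K)=(K/\sqrt H-2b)/3$. Take any $K\ge b$ large enough that $\underline a(K)>0$, that $g_*:=g(\underline a(K))>G$, and that the regularizer is at least $L$ on $\{|T|\ge K\}$. Steps 1–4 prove the following.

**Claim.** *For each such $K$ and each $\epsilon\in(0,1]$, it holds throughout that whenever $|T(t)|\le K$, some $z\in\mathcal R_\epsilon$ satisfies $\|T(t)-z\|_S\le\epsilon$ and $|z_j|\le|T_j(t)|+\epsilon$ for all $j$.*

We use two more constants, $K'>K$ and $\epsilon_1\in(0,\frac12)$, chosen in this order in Step 4. By Gaussian concentration, $|T(0)|\le b$ and $|PT(0)|\le\epsilon$ outside an event of probability $e^{-cd}$. We condition on these two bounds.

**(Step 1: The Norms of the Blocks.)** We show that, throughout, for all $i,j$ and $t'\le t$,
$$|T_j|^2\le Cm,\qquad|T_i|\le2b+3|T_j|,\tag{4.5}$$
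$$\log\frac{1+|T_j(t')|^2}{1+|T_j(t)|^2}\le1+2\int_{t'}^t(g_j+L).\tag{4.6}$$

For the first bound, take $h=|T_j|^2/m-C_1$ with $C_1=2/g_0$. On the strip and for large $m$,
$$\mu\le-4+2L/m+1\le-2,\qquad\nu\le4(C_1+1)/m .$$
Lemma 4.2 applies with $\theta=m/(C_1+1)$.

For the second bound, let $i\ne j$, $\omega=b^2+2|T_j|^2$ and $h=\log(|T_i|^2/\omega)$. On the strip $|T_i|^2\ge\omega$, so $g_i\ge\max(g_j,g_0)$. By (4.1),
$$
\langle\nabla h,\nabla V\rangle\ge\frac{2g_0b^2-6L}\omega\ge0,\qquad\Delta h\le\frac{8-2m}\omega,\qquad|\nabla h|^2\le\frac{12}\omega .
$$
So (4.4) holds with $\theta=m/12$, and $|T_i|^2\le e\omega$ throughout. This proves (4.5). In particular $\min_j|T_j|\ge\underline a(|T|)$.

For (4.6), let $Q_t=\log(1+|T_j(t)|^2)+2\int_0^t(g_j+L)$. Its drift is at least $s_t(m-2)/(1+|T_j|^2)$, and its quadratic variation rate is at most $4s_t/(1+|T_j|^2)$. Apply Lemma 4.2 to $h_t=\max_{t'\le t}Q_{t'}-Q_t$ with $\theta=(m-2)/2$. This is allowed because the running maximum is constant while $h>0$.

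**(Step 2: Large Weights Lie Mostly in Irrelevant Directions.)** Let $\delta=1/K'\le\frac12$. We show that, throughout,
$$|PT_j|\le2(b+\delta|T_j|).\tag{4.7}$$
Set
$$
q=|PT_j|^2,\quad\omega=b^2+\delta^2|T_j|^2,\quad\gamma=\frac1{2\log m},\quad h=\log q-(1-\gamma)\log\omega .
$$
Stop when the first bound in (4.5) fails. Before then $1\le\omega\le m^2$, so on the strip $\omega/e\le q\le e\omega$. In particular $g_j\ge g_0$ there.

Writing $PT_j=T_j-(I-P)T_j$, we get from (4.1) and (4.2) that $|\langle PT_j,\nabla_j\widehat R\rangle|\le L+L\eta|T_j|^2$. Hence
$$
\begin{aligned}
\tfrac12\langle\nabla h,\nabla V\rangle
&=g_j\Big(\gamma+(1-\gamma)\frac{b^2}\omega\Big)+\frac{\langle PT_j,\nabla_j\widehat R\rangle}q-(1-\gamma)\frac{\delta^2\langle T_j,\nabla_j\widehat R\rangle}\omega\\
&\ge g_0\gamma-\frac{eL\eta}{\delta^2}+\frac{g_0b^2/2-(e+1)L}\omega .
\end{aligned}
$$
This is nonnegative for large $m$, because $\eta=o(\gamma)$. Also
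$$
\Delta h\le\frac{2ek-\delta^2(m-2)}\omega,\qquad|\nabla h|^2\le\frac{25}\omega .
$$
Since $k=o(m)$, condition (4.4) holds with $\theta=\delta^2m/50$. Thus $q\le e\omega$ throughout, which gives (4.7).

**(Step 3: At Bounded Norm, the Relevant Noise Is Small.)** Let $\chi=\mathbf 1\{|T|\le K'\}$, and define
$$dN=-N\,dt+\chi\sqrt{s_t}\,P\,dB,\qquad N(0)=0 .$$
We show that $|N|\le2\epsilon_1$ throughout. Let
$$
v=\Big(1-\frac{|T|^2}{2K'^2}\Big)_+,\qquad h=\frac{|N|^2}{\epsilon_1^2}+\kappa v^3-1 .
$$
The gradient $\nabla V$ is bounded by a constant where $v>0$. So we can fix a constant $\kappa\in(0,\frac1{12}]$ with $\kappa|\langle\nabla v^3,\nabla V\rangle|\le\frac12$ everywhere.

On the strip, $\frac12\le|N|^2/\epsilon_1^2\le2$. The drift terms without a factor $s_t$ therefore sum to at most $-\frac12$. Moreover
$$
\chi\le4v^2,\qquad\Delta v^3\le-\frac{3Dv^2}{K'^2}+12,\qquad\nu=s_t\Big|\frac{2\chi N}{\epsilon_1^2}+\kappa\nabla v^3\Big|^2\le Cs_tv^2 .
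$$
The Itô term from $|N|^2/\epsilon_1^2$ is $s_t\chi Hk/\epsilon_1^2$. Altogether,
$$
\mu+\frac\theta2\nu\le s_tv^2\Big(C(k+\theta)-\frac{3\kappa D}{2K'^2}\Big).
$$
This is nonpositive when $\theta$ is a small constant multiple of $m$ and $m$ is large. Lemma 4.2 gives the bound on $N$.

**(Step 4: Cooling Erases the Past.)** Work on the event where the conclusions of Steps 1–3 hold, and put $z=PT-N$. While $|T|\le K'$, the noise in $z$ cancels and
$$
\|T-z\|_S\le\eta K'+2\epsilon_1,\qquad|z_j|\le|T_j|+2\epsilon_1,\tag{4.8}
$$
$$
\dot z_j=-g_jz_j-\nabla_j\widehat R(z)+\mathcal E'_j .\tag{4.9}
$$
Here
$$\mathcal E'_j=(1-g_j)N_j+\nabla_j\widehat R(z)-\nabla_j\widehat R(T)+(I-P)\nabla_j\widehat R(T).$$
By (4.2) and (4.3), $|\mathcal E'|\le C(K')(\epsilon_1+\eta)$.

Set $u_j=g(|T_j|)-g(|PT_j|)\ge0$. Then $g_j$ differs from $g(|z_j|)+u_j$ by $g(|PT_j|)-g(|z_j|)$. This tends to $0$ with $\epsilon_1$, by uniform continuity of $g$ on $[0,K'+1]$. So for small $\epsilon_1$ and large $m$, the curve $z$ satisfies the equation of Definition 2.4 while $|T|\le K'$, and the errors in (4.8) are at most $\epsilon$.

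Now let $|T(t)|\le K$. If $|T|<K'$ on $[0,t]$, then $z(t)\in\mathcal R_\epsilon$ because $|z(0)|\le\epsilon$.

Otherwise, let $t_0$ be the last time before $t$ with $|T|=K'$, and let $t_1\le t$ be the first time after $t_0$ with $|T|=K$. On $[t_0,t_1]$, (4.5) gives $g_j\ge g_*>G$ for every $j$. Put $I_j=\int_{t_0}^{t_1}(g_j-G)$. By (4.5) and (4.6),
$$
\log\frac{1+\underline a(K')^2}{1+K^2}\le1+\frac{2(g_*+L)}{g_*-G}\,I_j .
$$
We choose $K'$ so large that this forces $(2b+3)e^{-I_j}\le\epsilon/(2H)$.

By (4.7), $|z_j(t_0)|\le2b+3$, a bound independent of $K'$. By (4.9),
$$\tfrac d{dt}|z_j|\le-(g_j-G)|z_j|+|\mathcal E'_j|\qquad\text{a.e.}$$
Consequently, for small $\epsilon_1$ and large $m$,
$$
|z_j(t_1)|\le(2b+3)e^{-I_j}+\frac{C(K')(\epsilon_1+\eta)}{g_*-G}\le\frac\epsilon H .
$$
Thus $z$ restricted to $[t_1,t]$ is an $\epsilon$-path, and again $z(t)\in\mathcal R_\epsilon$. This proves the Claim.

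**(Step 5: The Regularized Loss.)** If $|T(t)|>K$, then $V(T(t))\ge L\ge V(0)\ge\inf_{\mathcal R_\epsilon}V$. Otherwise, apply the Claim with some $\epsilon'\le\epsilon$. By (4.3) and the monotonicity of $\phi$, we get $V(T(t))\ge V(z)-C(K)\epsilon'$ with $z\in\mathcal R_\epsilon$. Taking $\epsilon'$ small proves part 1.

**(Step 6: The Training Error.)** Let $g(\infty)=\infty$. By (4.2), the drift of $\|T_j\|_S^2$ is at most $-2(g_j-L)\|T_j\|_S^2+L$. Since $|T_j|\le C$ wherever $g_j\le L+1$, this drift is at most $-2\|T_j\|_S^2+C$. Hence
$$\sup_t\mathbb E\|T(t)\|_S^2\le C.\tag{4.10}$$

Let $\operatorname{dist}(T)=\min(1,\inf_{z\in\mathcal R_\epsilon}\|T-z\|_S)$. By (4.1), (4.3) and the boundedness of $\mathcal R_\epsilon$,
$$\widehat R(T)\ge\inf_{\mathcal R_\epsilon}\widehat R-C\operatorname{dist}(T).$$
It therefore suffices to make $\mathbb E\operatorname{dist}(T(t))$ arbitrarily small.

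If $z\in\mathcal R_\epsilon$ and $\vartheta_j\in(0,1]$, then $(\vartheta_jz_j)_j$ lies in the closure of $\mathcal R_\epsilon$. Indeed, continue the path for a time $\iota$ with $u_j=\iota^{-1}\log(1/\vartheta_j)$, and let $\iota\to0$.

Fix $\ell\in(0,1)$ and let $t_-=(t-\ell)_+$. Write $dT_j=-g_jT_j\,dt+dM_j$, where $dM=\sqrt{s_t}\,dB-\nabla\widehat R\,dt$, and set
$$\Omega=\sum_j\sup_{t'\in[t_-,t]}\|M_j(t)-M_j(t')\|_S .$$
Doob's inequality, $\operatorname{tr}S\le L$, (4.2) and (4.10) give $\mathbb E\Omega\le C\sqrt\ell$.

With $\vartheta_j(t')=\exp(-\int_{t'}^tg_j)$, pathwise integration by parts yields
$$
T_j(t)-\vartheta_j(t')T_j(t')=\vartheta_j(t')\big(M_j(t)-M_j(t')\big)+\int_{t'}^t\big(M_j(t)-M_j(u)\big)\,d\vartheta_j(u).
$$
The right side is an average of increments of $M_j$. So for every $t'\in[t_-,t]$, the point $T(t)$ is within $S$-distance $\Omega$ of $(\vartheta_j(t')T_j(t'))_j$.

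Apply the Claim with $K$ and $\epsilon'\le\epsilon$. If $|T(t')|\le K$ for some $t'\in[t_-,t]$, then $\operatorname{dist}(T(t))\le\epsilon'+\Omega$. Otherwise $t_-=t-\ell$, since $|T(0)|\le K$, and every $g_j\ge g_*$ on $[t_-,t]$. Comparing with $0\in\mathcal R_\epsilon$ then gives
$$\operatorname{dist}(T(t))\le e^{-g_*\ell}\|T(t_-)\|_S+\Omega .$$
Combining the two cases,
$$
\mathbb E\operatorname{dist}(T(t))\le\epsilon'+C\sqrt\ell+Ce^{-g_*\ell}+e^{-cd},
$$
with $C$ independent of $\ell,K,\epsilon'$. Choose $\epsilon'$ and $\ell$ small, then $K$ large, then $d$ large. This proves part 2. $\square$

## 5. Two-Sample Datasets That Defeat Every Schedule

Let $w_j$ be the inner product of the first rows of the two factors in block $j$. Let $n_j^2$ be the sum of the squared norms of these rows. Then
$$|\nabla w_j|=n_j\le|T_j|,\qquad n_j^2\ge2|w_j|,\qquad\langle T_j,\nabla w_j\rangle=2w_j .$$
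For $A,\kappa_1,\kappa_2>0$ with $\kappa_1/\kappa_2\in\mathbb N$, and $y_1,y_2\in\mathbb R$, both models realize the loss
$$
\widehat R=F(w)=A\sum_{i=1}^2\kappa_i\Big(\sum_{j=1}^H\tanh(\kappa_iw_j)-y_i\Big)^2.\tag{5.1}
$$

**Attention.** Let $X_i$ have the two rows $\pm\sqrt{\kappa_i}\,\mathbf e_1^\top$. Take $\beta=\sqrt d$, $W_v=\sqrt{2A}\,\mathbf e_1\mathbf e_1^\top$ and $Y_i=y_iX_iW_v$. Head $j$ then outputs $\tanh(\kappa_iw_j)X_iW_v$. Equivalently, take $\beta=1$, multiply the tokens by $d^{1/4}$ and divide $W_v$ by $d^{1/4}$.

**LoRA.** Take $p=1$, $W_0=0$, $\alpha=r$, $\sigma=\tanh$ and $\mathbf a^2=2A(\kappa_1+\kappa_2)$. Use the samples $(\kappa_i\mathbf e_1,\mathbf ay_i)$ with multiplicities proportional to $\kappa_i$.

In both cases, Assumption 1 holds uniformly in $d$.

**Lemma 5.1 (A Trap for Every Weight-Decay Schedule).** *Let $w_\circ,\varrho>0$. Suppose $\partial_jF(w)\ge2\varrho$ whenever $w_j=\min_iw_i=w_\circ$. Then for all small $\epsilon$, uniformly in $d$,*
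$$\mathcal R_\epsilon\subset\{\min_jw_j\le w_\circ\}.$$

*Proof.* Since $\nabla F$ is Lipschitz, $\partial_jF\ge\varrho$ whenever $w_j=\min_iw_i$ lies in a short interval $[w_\circ,w_\circ+\iota]$. At such points, an $\epsilon$-path satisfies
$$
\dot w_j=-n_j^2\,\partial_jF-2\big(g(|z_j|)+u_j\big)w_j+\langle\nabla w_j,\mathcal E_j\rangle\le-\varrho n_j^2+\epsilon n_j\le0,
$$
provided $\epsilon\le\varrho\sqrt{2w_\circ}$. For small $\epsilon$, the absolutely continuous function $\min_jw_j$ starts below $w_\circ$. Its derivative is a.e. nonpositive while it lies in that interval, so it never exceeds $w_\circ$. $\square$

*Proof of the lower bound in Theorem 3.2.* Since $g$ is not constant, there are $a>0$ and $G',G$ with $g(a)<G'<G<g(\infty)$. For a large integer $J$, take
$$
\kappa_1=J,\qquad\kappa_2=\frac1J,\qquad y_1=-\frac{G'}{AJ^2},\qquad y_2=\frac{G'J^2}{2A}.
$$
Expanding (5.1) gives
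$$
F(w)=\text{const}+\sum_jf(w_j)+O_J(A),\qquad f(w)=G'\Big(\frac2J\tanh(Jw)-J\tanh\frac wJ\Big),
$$
where the remainder and its gradient are uniformly $O_J(A)$.

We have $f'(w)=G'(2\operatorname{sech}^2(Jw)-\operatorname{sech}^2(w/J))$. Thus $|f'|\le G'$ everywhere, and $f'(w_\circ)\ge G'/2$ at $w_\circ=1/(2J)$. For small $A$, it follows that $|\nabla_j\widehat R|\le G|T_j|$ and that Lemma 5.1 applies.

Call $f(w_j)+\frac\lambda{2H}\phi(|T_j|)$ the cost of block $j$. A block with $w_j\le w_\circ$ costs at least $-3G'/J$. There is also a block of norm $a$ with $w_j=a^2/2$. Its cost is at most
$$
f(a^2/2)+g(a)\frac{a^2}2\ \xrightarrow[J\to\infty]{}\ -(G'-g(a))\frac{a^2}2=:-4\epsilon_0 .
$$
Choose $J$ large and then $A$ small. Replacing a block of the first kind by one of the second then lowers $V$ by at least $3\epsilon_0$. Hence $\inf_{\mathcal R_\epsilon}V\ge V^\star+3\epsilon_0$ for small $\epsilon\le\epsilon_0$, and Theorem 3.1(1) applies. $\square$

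*Proof of Theorem 3.3.* For a large integer $J$, put $\delta=J^{-3/4}$ and take the following instance of (5.1):
$$
F(w)=J\Big(\sum_j\tanh w_j-H+\delta\Big)^2+\Big(\sum_j\tanh\frac{w_j}J-H\Big)^2 .
$$
As all $w_j\to\infty$, we have $F\to J^{-1/2}$. So for large $J$ some finite $w$ has $F(w)\le\epsilon/2$, which proves part 1.

Define $w_\circ$ by $\tanh w_\circ=1-\delta/(2H)$. Then $w_\circ=O(\log J)$ and $\operatorname{sech}^2w_\circ\ge\delta/(2H)$. If $w_j=\min_iw_i=w_\circ$, then for large $J$,
$$
\partial_jF\ge2J\cdot\frac\delta2\cdot\frac\delta{2H}-\frac{2H}J=\frac1{2H\sqrt J}-\frac{2H}J>0 .
$$
By Lemma 5.1, for large $J$ and small $\epsilon'$,
$$\inf_{\mathcal R_{\epsilon'}}\widehat R\ge\big(1-\tanh(w_\circ/J)\big)^2\ge0.9.\tag{5.2}$$
Part 2 now follows from Theorem 3.1(2). $\square$

## 6. Conclusion

Among radial regularizers with a nondecreasing decay rate, weight decay is the only one under which the SDE trains attention and LoRA in subexponential time on all bounded data. For the log-amplified profile, the Poincaré constant is dimension-free at every temperature, yet the optimal training time can be $e^{\Theta(d)}$.

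Our results concern isotropic noise. Mini-batch noise is shaped by the data and need not heat irrelevant directions, so they are not lower bounds for mini-batch SGD. The exact exponential rate, periodic activations and non-monotone decay rates remain open.

## Appendix A. Proofs of the Remaining Training-Time Bounds

### A.1. Proof of Theorem 3.4(1)

Here $g=\lambda/H$ is constant. Let $s\le\frac12$, let $\Gamma=\mathcal N(0,\frac s{2g}I)$, and let $\pi\propto e^{-2\widehat R/s}\Gamma$ be the Gibbs measure. Write $p_t$ for the law of $T(t)$. In this subsection, $C$ is also independent of $s$. We use three standard facts.

- **(F1)** For progressively measurable $u$, the law of $B+\int u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure [Leh13].
- **(F2)** At temperature $s$, $\mathrm{KL}(p_t|\pi)$ decays exponentially at rate at least $2ge^{-2L/s}$. This follows from the Gaussian log-Sobolev inequality and the Holley–Stroock perturbation lemma [BGL14, Ch. 5].
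- **(F3)** Every law $p$ satisfies $gW_2^2(p,\Gamma)\le s\,\mathrm{KL}(p|\Gamma)$ [Tal96].

**(Step 1: Heating.)** Let $t_1=\log2/(2g)$ and $X(t)=T(t)-(1-t/t_1)T(0)$. Then $X(0)=0$, $X(t_1)=T(t_1)$, and
$$
dX=(-gX+u)\,dt+\sqrt{2s}\,dB,\qquad u=-\nabla\widehat R(T)+\Big(\frac1{t_1}-g\big(1-\tfrac t{t_1}\big)\Big)T(0).
$$
Without $u$, the law of $X(t_1)$ would be exactly $\Gamma$. The drift of $\|T\|_S^2$ is at most $2L\|T\|_S^2+HL$. So Gronwall's inequality and (4.2) give $\mathbb E|u|^2\le C$ on $[0,t_1]$. By (F1), $\mathrm{KL}(p_{t_1}|\Gamma)\le C/s$. Since $0\le\widehat R\le L$, also $\mathrm{KL}(p_{t_1}|\pi)\le C/s$.

**(Step 2: Mixing.)** By (F2), there is a time $t_2$, depending on $s$ but not on $d$, with $\mathrm{KL}(p_{t_2}|\pi)\le1$. The free energy $\mathcal F(p)=\mathbb E_p\widehat R+\frac s2\mathrm{KL}(p|\Gamma)$ satisfies
$$\mathcal F(p)=\mathcal F(\pi)+\tfrac s2\mathrm{KL}(p|\pi).$$
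Let $T^\star$ minimize $V$, so that $|T^\star|\le C$. For $Z\sim\Gamma$ we have $\mathbb E\|Z\|_S^2\le Cs$. Comparing $\pi$ with the law of $T^\star+Z$ and using (4.3),
$$
\mathcal F(p_{t_2})\le\mathbb E\widehat R(T^\star+Z)+\frac g2|T^\star|^2+\frac s2\le V^\star+C\sqrt s .
$$
This gives the claim about $\widehat R$.

By (F3), on an extended probability space, $T(t_2)=Y+Z$ with $Z\sim\Gamma$ and
$$\mathbb E\widehat R(T(t_2))+\tfrac g2\mathbb E|Y|^2\le\mathcal F(p_{t_2}).$$
Thus $\mathbb E|Y|^2\le C$. By (4.3) and Cauchy–Schwarz, $\mathbb EV(Y)\le V^\star+C\sqrt s$.

**(Step 3: Cooling.)** Put $Y(u)=T(t_2+u)-e^{-gu}Z$. By (4.3),
$$
\dot Y=-\nabla V(Y)+\mathcal E,\qquad|\mathcal E|\le L(1+|Y|)^2e^{-gu}\|Z\|_S ,
$$
and hence $\frac d{du}V(Y)\le|\mathcal E|^2/4$.

Let $\Theta=(V-V^\star)/(1+V-V^\star)$. Since $(1+|x|)^2\le C(1+V(x)-V^\star)$, the function $\Theta$ is $C$-Lipschitz and
$$\tfrac d{du}\Theta(Y(u))\le Ce^{-2gu}\|Z\|_S^2 .$$
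Therefore $\mathbb E\Theta(Y(u))\le C\sqrt s$ for all $u$. For $u\ge\frac1{2g}\log(d/s)$ we have $\mathbb E|e^{-gu}Z|^2\le Cs$, and so $\mathbb E\Theta(T(t_2+u))\le C\sqrt s$.

Finally, (4.1) gives $|T(t_2+u)|^2\le e^{-2gu}|T(t_2)|^2+HL/g$. At time $t_2+u$ we thus have $V-V^\star\le C+\zeta$, where $\zeta=\frac g2e^{-2gu}|T(t_2)|^2$ and $\mathbb E\zeta\le Cs$. It follows that
$$V-V^\star\le\min(V-V^\star,C)+\zeta\le(1+C)\Theta+\zeta .$$
Take expectations and choose $s$ small. $\square$

### A.2. Proof of Theorem 3.4(2)

Write $T=(x,\xi)$, where $x\in\mathbb R^{k}$ with $k=2rH$ collects the first rows of the factors. The training error depends only on $x$. Define
$$dN=-gN\,dt+\sqrt{s_t}\,dB^x,\qquad N(0)=0 .$$
Take $\epsilon'$ as in (5.2), and let $\varsigma$ be the first time that $|N|=\epsilon_1$, for a small constant $\epsilon_1$.

With probability tending to $1$, $|x(0)|\le\epsilon'$. By (4.3), the boundedness of $\mathcal R_1$ and continuity, $(x-N,0)$ is then an $\epsilon'$-path up to time $\varsigma$. Hence $\widehat R(T)\ge0.9-C\epsilon_1>\frac12$ up to that time, and $\tau_{1/4}\ge\varsigma$.

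By the time-change theorem for continuous martingales,
$$
\big(e^{gt}N(t),\ e^{gt}\xi(t)-\xi(0)\big)=(\mathsf B^x,\mathsf B^\xi)(\Lambda_t),\qquad\Lambda_t=\int_0^te^{2gu}s_u\,du,
$$
where $\mathsf B$ is a standard Brownian motion independent of $T(0)$.

Fix $a=\delta\epsilon_1^2/(2k)$. By Doob's inequality, $|\mathsf B^x|<\epsilon_1$ on $[0,a]$ with probability at least $1-\delta/2$. On this event, $\Lambda_t\ge a$ for all $t\ge\varsigma$.

With probability tending to $1$, $|\xi(0)+\mathsf B^\xi(a)|^2\ge a(D-k)/2$. A Brownian motion in dimension $D-k$ ever halves its norm with probability $2^{-(D-k-2)}$. So for large $d$, with probability at least $1-\delta$, we have $\tau_{1/4}\ge\varsigma$ and
$$
|\xi(t)|^2\ge e^{-2gt}a(D-k)/8\qquad\text{for all }t\ge\varsigma .
$$
At time $\tau_{1/4}$ we have $g|\xi|^2\le2V\le1$. This forces $\tau_{1/4}>\frac1{2g}\log d-C$. $\square$

### A.3. Proof of the Upper Bound in Theorem 3.2

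A minimizer $T^\star$ has norm at most $C$. Choose a constant $\epsilon_1\le1$ such that $V\le V^\star+\epsilon$ within distance $\epsilon_1$ of $T^\star$, and take $s=\epsilon_1^2/(2D)$.

By (4.1), the drift of $|T|^2$ is at most $C$ everywhere, and at most $-1$ outside a ball $\mathcal B$ of constant radius. The expected time to enter $\mathcal B$ from $x$ is therefore at most $|x|^2$.

For $x\in\mathcal B$, let $\mathbb Q$ be the law on $[0,1]$ of the process that equals $(1-t)x+tT^\star+\sqrt sB(t)$ until $|\sqrt sB|$ reaches $\epsilon_1$, and follows (1.1) afterwards. The event $E=\{|T(1)-T^\star|\le\epsilon_1\}$ has $\mathbb Q(E)\ge\frac12$, by Doob's inequality.

The drifts under $\mathbb Q$ and under (1.1) differ by at most $C$. Girsanov's theorem thus gives $\mathrm{KL}(\mathbb Q|\mathbb P_x)\le C/s\le Cd$. The entropy inequality
$$\mathbb Q(E)\log\frac1{\mathbb P_x(E)}\le\mathrm{KL}(\mathbb Q|\mathbb P_x)+\log2$$
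yields $\mathbb P_x(E)\ge e^{-Cd}$.

Each unit-time trial, together with the return to $\mathcal B$, has expected duration at most $C$. The strong Markov property gives $\mathbb E\tau_\epsilon\le e^{Cd}$. $\square$

## Appendix B. Proofs of the Intermediate Lemmas

*Proof of Lemma 4.1.* Define linear maps on a block by
$$
\Pi_i(W_Q,W_K)=(X_iW_Q,X_iW_K)/B_x,\qquad\Pi_i(U_1,U_2)=(U_1,x_i^\top U_2/B_x),
$$
for attention and LoRA respectively. They are contractions, and $\operatorname{tr}\Pi_i^\top\Pi_i$ is at most $2r$ and $(p+1)r$ respectively. Put $S=\frac1n\sum_i\Pi_i^\top\Pi_i$.

Write $\zeta_j=\Pi_iT_j=(\zeta_j',\zeta_j'')$ and $M_j=\zeta_j'\zeta_j''^\top$. The $i$-th sample loss has the form $f_i(\zeta)=F_i(M_1,\dots,M_H)$. By Assumption 1, $F_i$ and its first two derivatives are bounded by a constant.

We also have $|\langle M_j,\nabla_jF_i\rangle|\le C$. For LoRA, this follows from the boundedness of $u\sigma'(u_0+u)$ for bounded $u_0$. For attention, let $\mathsf p=\operatorname{softmax}(x)$ and $x_*=\max_qx_q$. The derivative of the softmax at $x$ in the direction $x$ has $\ell^1$-norm
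$$
\sum_q\mathsf p_q|x_q-\langle\mathsf p,x\rangle|\le2\sum_q(x_*-x_q)e^{-(x_*-x_q)},
$$
which is at most the number of tokens. Since $\langle\zeta_j,\nabla_jf_i\rangle=2\langle M_j,\nabla_jF_i\rangle$, (4.1) follows.

The chain rule gives $|\nabla_jf_i|\le C|\zeta_j|$. Cauchy–Schwarz over $i$ then gives (4.2).

Changing $\zeta$ by $\xi$ changes $M$ by at most $C(|\zeta||\xi|+|\xi|^2)$. Both $F_i$ and $\nabla F_i$ are bounded and Lipschitz, so each changes by at most
$$C\min\big(1,|\zeta||\xi|+|\xi|^2\big)\le C(1+|\zeta|)|\xi| .$$
By the product rule, $\nabla f_i$ changes by at most $C|\xi|+C|\zeta|(1+|\zeta|)|\xi|$. Take $\xi=\Pi_iE$ and average over $i$, using $|\zeta|\le|T|$ and $\frac1n\sum_i|\Pi_iE|\le\|E\|_S$. This proves (4.3). $\square$

*Proof of Lemma 4.2.* Let $\psi(x)=e^{\theta x}-1-\theta x-\theta^2x^2/2$ for $x\ge0$, and $\psi(x)=0$ for $x<0$. Then $\psi\in C^2$, $\psi'\ge0$, and $\psi''=\theta\psi'+\theta^3x_+$.

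Stop at the earliest of $t^*$, $\varsigma$ and the first time that $h=1$. The derivatives of $\psi$ vanish on $(-\infty,0]$, so the drift of $\psi(h)$ is
$$
\psi'(h)\big(\mu+\tfrac\theta2\nu\big)+\tfrac12\theta^3h_+\nu\le\tfrac12C_0\theta^3 .
$$
The stochastic integral has bounded quadratic variation and hence mean zero. The probability in question is therefore at most $C_0t^*\theta^3/(2\psi(1))$. Finally, $\psi(1)\ge e^\theta/2$ for $\theta\ge4$. $\square$
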